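# The Growth of Augmented Lagrangian Functions Needed for Duality in Polynomial Programs

Claude

*Autonomous unpublished manuscript*

The minimization of a polynomial over the points, or the mixed-integer points, of a polyhedron is considered, with linear equality constraints dualized by a generalized augmented Lagrangian function. The optimal value is assumed finite, and all constraints are assumed rational when integer variables occur. For objectives of degree 1, 2, and 3, penalties of order 1, 2, and 6, respectively, are shown to close the duality gap whenever some continuous multiplier function does. These orders do not depend on the number of variables and cannot be lowered. In degree 4 no fixed power suffices. One quartic integer program, whose gap can be closed, has an infinite gap for every computably bounded multiplier function. If real objective coefficients are allowed, no function that is upper semicontinuous in the multipliers serves all quartic integer programs whose gap can be closed.

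## 1. INTRODUCTION

Let $f$ be a real polynomial of degree at most $d$ on $\mathbb R^n$, let $g:\mathbb R^n\to\mathbb R^m$ be affine, and let $Q\subset\mathbb R^n$ be a polyhedron. A *program of degree $d$* is a problem

$$\text{(P)}\qquad V_P=\inf\{f(x):x\in S,\ g(x)=0\},\qquad S=Q\cap(\mathbb Z^k\times\mathbb R^{n-k}),\tag{1.1}$$

with $V_P$ finite. It is *continuous* if $k=0$. If $k\ge1$, we require $Q$ and $g$, but not $f$, to have rational coefficients.

Put $T=\mathbb R^{m+1}_+$. A *multiplier function* is a map $\varphi:\mathbb R^m\times T\to\mathbb R$ with $\varphi(0,y,r)=0$. It gives the dual problem

$$\text{(D)}\qquad V_D=\sup_{(y,r)\in T}H(y,r),\qquad H(y,r)=\inf_{x\in S}\,[f(x)+\varphi(g(x),y,r)],\tag{1.2}$$

and $V_D\le V_P$. Gonen and Avriel [11] proved that $V_D=V_P$ for a large class of multiplier functions, among them

$$\varphi_p=\sum_{i=1}^m\big(y_i|u_i|+r|u_i|^p\big),\qquad \varphi_{\exp}=\sum_{i=1}^m\big(y_i|u_i|+r(e^{|u_i|}-1)\big)\tag{1.3}$$

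with $p>1$. Their theorem requires that (P) be stable and satisfy the *boundedness condition*, namely $H(0,r)>-\infty$ for some $r$. This condition ties the growth of $\varphi$ to the particular program.

Our aim is to determine how far that dependence can be removed. We ask for one $\varphi$ that closes the gap of every program of degree $d$ whose gap can be closed by some continuous multiplier function. The answer is as follows.

| Programs | Growth needed in $u$ |
|---|---|
| degree 1, any $n,k$ | first power |
| degree 2, any $n,k$ | second power |
| degree 3, any $n,k$ | sixth power |
| degree 4, $k=0$ | power at least $2^{n-2}$ for $n\ge3$; $\varphi_{\exp}$ suffices |
| degree 4, $k=n$, integer coefficients | not bounded by any computable function |
| degree 4, $k=n$, real coefficients | no $\varphi$ upper semicontinuous in $(y,r)$ suffices |

The main result is the third line. The first two come from the same proof, and the last two hold for a suitable fixed $n$.

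The boundedness condition descends from the quadratic growth condition of Rockafellar [20]. Later general duality theorems, such as those of Huang and Yang [13] and Dolgopolik [8], retain hypotheses of this kind. Jiao, Pham, and Tuyen [15] characterize exact penalties on unbounded sets. For mixed-integer programs, Feizollahi, Ahmed, and Sun [9], Gu, Ahmed, and Dey [12], and Bhardwaj, Narayanan, and Pathapati [1] treat linear or convex objectives, while Lefebvre and Schmidt [17] treat nonconvex problems on compact sets. Linear growth in degree 1 is classical; see Blair and Jeroslow [2].

Induction along directions of recession goes back to Frank and Wolfe [10]. Their attainment theorem was extended to continuous cubic programs by Andronov, Belousov, and Shironin; see Klatte [16]. Unboundedness of a single integer program was studied in degree 2 by Del Pia, Dey, and Molinaro [7], and in degree 3 by Del Pia [6] and in [5]. Assumption R below is a form of Del Pia's idea of thin rays, and we claim no novelty for what our argument says about a single right-hand side. Our concern is the dependence on the right-hand side, for which we know of no earlier dimension-free exponent in degree 3, even when $k=0$. The use of Hilbert's tenth problem in integer programming goes back to Jeroslow [14].

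## 2. DUALITY IN DEGREE AT MOST THREE

Define the perturbation functions

$$V(u)=\inf\{f(x):x\in S,\ g(x)=u\},\qquad W(t)=\inf_{\|u\|\le t}V(u).\tag{2.1}$$

**DEFINITION 1.** Program (P) is *stable* if $W(t)\to V_P$ as $t\downarrow0$. It is *admissible* if it is stable and $W(t)>-\infty$ for every $t\ge0$.

The first lemma is standard; compare [11, 20].

**LEMMA 1.** (a) *If $\varphi$ is continuous in $u$ and $V_D=V_P$, then (P) is admissible.*

(b) *Let $\varphi(u,0,r)=r\psi(u)$, where $\inf_{\|u\|\ge t}\psi(u)>0$ for every $t>0$. If (P) is stable and satisfies the boundedness condition, then $V_D=V_P$. If also $W(t)=V_P$ for some $t>0$, then (D) has an optimal solution.*

*Proof.* Part (a) follows from $H(y,r)\le W(t)+\max_{\|u\|\le t}\varphi(u,y,r)$.

For (b), let $H(0,r_0)$ be finite and fix $t>0$. Where $\|g\|\le t$ we have $f+r\psi(g)\ge W(t)$. Elsewhere $f+r\psi(g)\ge H(0,r_0)+(r-r_0)\psi(g)\ge V_P$ once $r$ is large. Hence $H(0,r)\ge W(t)$ for large $r$. ∎

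If (P) is admissible, then $W$ is finite and monotone, so a continuous $\psi$ of sufficiently rapid growth satisfies (b). Thus the admissible programs are exactly those whose gap is closed by some continuous multiplier function.

To estimate $V$ we first work on product sets. Let $G=G_1\times\dots\times G_N$, where each $G_i$ is $\mathbb R$ or $\mathbb Z$. We call $D=G\cap\mathbb R^N_+$ a *standard set*. A *direction* is a nonzero $v\in\mathbb R^N_+$. For any vector $w$, let $G_w$ be the closure of $G+\mathbb Rw$. For a direction $v$, put

$$D_v=\{\xi\in G_v:\ \xi_i\ge0\text{ whenever }v_i=0\}.\tag{2.2}$$

Note that $D\subset D_v$.

**LEMMA 2.** *Let $v$ be a direction and $I=\{i:v_i>0\}$.*

(a) *For every $\xi\in D_v$ there are $s_j\to+\infty$ and $\varepsilon_j\to0$ such that $\xi+\varepsilon_j+s_jv\in D$ and $\xi+\mathbb R\varepsilon_j\subset D_v$.*

(b) *The set $D_v$ is a finite union of sets $\mathbb Rv+AD'$. Here $D'=G'\cap\mathbb R_+^{N-1}$ is standard, the linear map $(s,\zeta)\mapsto sv+A\zeta$ is bijective, $AG'\subset G_v$, and each row of $A$ with index outside $I$ is a coordinate unit vector. These properties persist when multiples of $v$ are added to the columns of $A$.*

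(c) *For every $w$ and all but countably many $\theta$, the group $G_{w+\theta v}$ contains $\mathbb Rv+\mathbb Rw$.*

*Proof.* We have $G_v=\Gamma\times\prod_{i\notin I}G_i$, where $\Gamma$ is a closed subgroup that spans $\mathbb R^I$. Such a group is the direct sum of a subspace $U$ and a lattice spanning a complement of $U$ [4]. Here $v\in U$.

For (a), we can find a real $s$ and an arbitrarily small $\varepsilon\in\mathbb R^I$ with $\xi+\varepsilon+sv\in G$. By Dirichlet's theorem, arbitrarily large positive multiples of $v$ come arbitrarily close to $\mathbb Z^I$. So $s$ may be taken arbitrarily large, and then the point lies in $D$. Also $\varepsilon\in\Gamma$, and all sufficiently small elements of $\Gamma$ lie in $U$.

For (b), complete $v$ to a basis of $U$ and append a basis of the lattice. Take as columns of $A$ the vectors so added to $v$, with each possible choice of signs, together with the unit vectors indexed outside $I$.

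For (c) we use Kronecker's theorem [4]. It says that $\xi\in G_w$ exactly when $q^T\xi\in\mathbb Z$ for every $q\in\mathbb Z^N$ that is supported on the integer coordinates and orthogonal to $w$. For $\theta$ outside a countable set, every integer vector orthogonal to $w+\theta v$ is orthogonal to both $v$ and $w$. ∎

Let $Z=\Pi\times E$, where $\Pi$ is a nonempty polytope and $E$ is a standard set. Write $e(\cdot)$ for the sum of the coordinates of a vector, and put

$$z=(\pi,\eta)\in Z,\qquad \ell=\ell(z)=1+e(\eta).\tag{2.3}$$

Let $F(\xi,z)$ be a polynomial of total degree at most 3. Let $c(\xi)$ be the sum of its terms of degree 3 in $\xi$, and set

$$\mathcal N=\{\xi\ge0:c(\xi)=0\},\qquad \delta(\xi)=\operatorname{dist}(\xi,\mathcal N).\tag{2.4}$$

Below, $C$ and $\kappa$ denote positive constants that depend on the data and may change from line to line.

**ASSUMPTION R** (Ray assumption). For every direction $v$, every $\xi\in D_v$, and every $z\in Z$, the function $s\mapsto F(\xi+sv,z)$ is bounded below on $s\ge0$.

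In particular, R implies $c\ge0$ on $\mathbb R^N_+$.

**LEMMA 3.** *If $F(\cdot,z)$ is bounded below on $D$ for each $z\in Z$, then R holds.*

*Proof.* Fix $v$ and $z$, and write

$$F(\xi+sv,z)=c(v)s^3+a(\xi)s^2+b(\xi)s+F(\xi,z),$$

where $a$ is affine. For $\xi\in D_v$, evaluate this at $\xi+\varepsilon_j$ and $s_j$ from Lemma 2(a). The resulting values are bounded below, so $c(v)\ge0$. If $c(v)>0$ we are done.

If $c(v)=0$, the same evaluation shows that $a\ge0$ on $D_v$. Being affine and nonnegative on the line $\xi+\mathbb R\varepsilon_j$, the function $a$ is constant there. Thus $a(\xi)=0$ implies $a(\xi+\varepsilon_j)=0$ for every $j$, and then $b(\xi)\ge0$. ∎

The next two lemmas lower $N$ by one. Assume R, let $v$ be a direction with $c(v)=0$, and take a pair $A,D'$ from Lemma 2(b). Write

$$F(sv+A\zeta,z)=a(\zeta,z)s^2+b(\zeta,z)s+h(\zeta,z),\tag{2.5}$$

$$c(sv+A\zeta)=a^\circ(\zeta)s^2+b^\circ(\zeta)s+h^\circ(\zeta).\tag{2.6}$$

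The polynomials $a,b,h$ have degrees at most $1,2,3$, and $a^\circ,b^\circ,h^\circ$ are their parts of these degrees in $\zeta$. By R,

$$a\ge0\ \text{ on }D'\times Z,\qquad b\ge0\ \text{ at the points of }D'\times Z\text{ where }a=0.\tag{2.7}$$

Put

$$\mathcal N'=\{\zeta\ge0:h^\circ(\zeta)=0\},\qquad \delta'=\operatorname{dist}(\zeta,\mathcal N'),\qquad \sigma=e(\zeta)+\ell(z).\tag{2.8}$$

**LEMMA 4.** *After suitable multiples of $v$ are added to the columns of $A$, the following hold.*

(a) *The entries of $A$ are nonnegative. The forms $a^\circ,b^\circ,h^\circ$ are nonnegative on $\mathbb R_+^{N-1}$, and all three vanish on $\mathcal N'$.*

(b) *There is a $K>0$ such that, on $D'\times Z$,*

$$b\ge-K\sigma a-K\sqrt a\;\ell\,(\delta'+\ell).\tag{2.9}$$

*Proof.* By (2.7), each coordinate of $\zeta$ and $\eta$ has a nonnegative coefficient in $a$. Call the coordinate *flat* if this coefficient is zero. On $D'\times Z$, every nonflat coordinate is at most $Ca$.

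(a) First add multiples of $v$ to make the entries of $A$ nonnegative. Then (2.6) is nonnegative for $s\ge0$ and $\zeta\ge0$. Hence $a^\circ,h^\circ\ge0$ on the orthant, and $b^\circ\ge0$ there wherever $a^\circ=0$. Comparing $\zeta\ge0$ with the vector obtained by setting its nonflat coordinates to zero gives

$$b^\circ(\zeta)\ge-Ce(\zeta)a^\circ(\zeta).$$

Adding $\lambda v$ to every column of $A$ leaves $a$ unchanged and replaces $b^\circ$ and $h^\circ$ by

$$b^\circ+2\lambda e\,a^\circ,\qquad h^\circ+\lambda e\,b^\circ+\lambda^2e^2a^\circ.$$

A large $\lambda$ makes $b^\circ$ nonnegative. Now repeat the operation with $\lambda=1$. The new $h^\circ$ is a sum of three nonnegative terms, and where it vanishes, $a^\circ$ and the new $b^\circ$ vanish as well.

(b) Let $\alpha$ be the minimum of $a$ over the points with $\zeta=0$, $\eta=0$, $\pi\in\Pi$. Then $a\ge\alpha\ge0$ on $D'\times Z$.

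Suppose first that $\alpha=0$. Given a point of $D'\times Z$, set its nonflat coordinates to zero. Write $\pi$ as a convex combination of vertices, and transfer the weight of those vertices where $a>0$ to one where $a=0$. This moves the point by at most $Ca$, to a point of $D'\times Z$ where $a=0$. The gradient of $b$ is $O(\sigma)$ along the way. So (2.7) gives $b\ge-C\sigma a$.

Suppose next that $\alpha>0$. Let $B(\zeta,\eta)$ be the part of $b$ that is bilinear in $\zeta$ and $\eta$. We claim that

$$B(\omega,\eta^0)\ge0\quad\text{if }\omega\in\mathcal N'\text{ and }\eta^0\ge0\text{ is supported on flat coordinates.}\tag{2.10}$$

For $s>0$, the vector $w=sv+A\omega$ is a direction with $c(w)=0$. By R, the coefficient of $\tau^2$ in $F(\tau w,z)$ is nonnegative on $Z$. It is affine in $z$, so the coefficient of $\tau^2\eta_j$ is nonnegative. If $\eta_j$ is flat, (2.5) shows that the latter equals $sB(\omega,\mathbf 1_j)$ plus a term independent of $s$, where $\mathbf 1_j$ is the $j$th unit vector. Letting $s\to\infty$ proves (2.10).

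Let $\eta^0$ be the flat part of $\eta$. Using the point of $\mathcal N'$ nearest to $\zeta$, we get $B(\zeta,\eta^0)\ge-C\delta'\ell$. Also $|B(\zeta,\eta-\eta^0)|\le C\sigma a$ and $b^\circ(\zeta)\ge0$. The terms of $b$ quadratic in $\eta$ are $O(\ell^2)$, and all its remaining terms are $O(\sigma)$. Therefore

$$b\ge-C\sigma(1+a)-C\ell(\delta'+\ell).$$

Since $a\ge\alpha>0$, this implies (2.9). ∎

With $A$ and $K$ as in Lemma 4, define

$$F^*(\zeta,z)=F(K\sigma v+A\zeta,\,z).\tag{2.11}$$

Since $\sigma$ is affine, $\deg F^*\le\deg F$. The arguments of $F$ in (2.11) need not satisfy the integrality conditions. For this reason the induction is based on R, which the next lemma shows to be inherited.

**LEMMA 5.** *The polynomial $F^*$ satisfies R on $D'\times Z$, and its cone (2.4) is $\mathcal N'$.*

*Proof.* The cubic part of $F^*$ in $\zeta$ is $K^2e^2a^\circ+Ke\,b^\circ+h^\circ$. By Lemma 4(a), it vanishes on $\mathcal N'$ and is positive on the rest of the orthant. It remains to verify R for a direction $v'\in\mathcal N'$, a point $\zeta\in D'_{v'}$, and $z\in Z$.

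Since $a^\circ,b^\circ,h^\circ$ vanish at $v'$, the polynomial

$$\Phi(s,\tau)=F(sv+A(\zeta+\tau v'),z)$$

has degree at most 2. Write its quadratic part as $\bar as^2+\beta s\tau+\gamma\tau^2$. Here $\bar a=a(\zeta,z)$, and $\beta$ is the slope of the affine function $\tau\mapsto b(\zeta+\tau v',z)$. With $s_0=K\sigma(\zeta,z)$ and $\theta_0=Ke(v')>0$, we must show that $\Phi(s_0+\theta_0\tau,\tau)$ is bounded below for $\tau\ge0$.

Take $\theta>0$ and put $w=Av'+\theta v$. By Lemma 2(c), for all but countably many $\theta$ the closed group $G_w$ contains $\mathbb Rv$ and $\mathbb RAv'$. It then contains $G_v\supset AG'$, and hence $s_0v+A\zeta$. If $w_i=0$, then $i\notin I$, and row $i$ of $A$ selects a coordinate $j$ with $v'_j=0$, for which $\zeta_j\ge0$. Thus $s_0v+A\zeta\in D_w$. By R,

$$\Phi(s_0+\theta\tau,\tau)\text{ is bounded below on }\tau\ge0\text{ for a dense set of }\theta>0.\tag{2.12}$$

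It follows that $q(\theta)=\bar a\theta^2+\beta\theta+\gamma\ge0$ for all $\theta>0$, and in particular $\bar a\ge0$. If $q(\theta_0)>0$, we are done. Otherwise $\theta_0$ minimizes $q$, so that $2\bar a\theta_0+\beta=0$.

In that case apply (2.9) at the points $\zeta+\varepsilon_j+\tau_jv'\in D'$ supplied by Lemma 2(a). Along them $a\to\bar a$, and $\delta'$ stays bounded because $\tau_jv'\in\mathcal N'$. Dividing by $\tau_j$ and passing to the limit gives $\beta\ge-\theta_0\bar a$. Hence $0=2\bar a\theta_0+\beta\ge\bar a\theta_0$, and so $\bar a=\beta=\gamma=0$. Now $\Phi$ is affine, and (2.12) extends to $\theta_0$ by continuity of the slope. ∎

**LEMMA 6.** *If R holds, then on $D\times Z$*

$$F(\xi,z)\ge\kappa\,\delta(\xi)^3-C\ell(z)^6.\tag{2.13}$$

*If moreover $\deg F\le d$ with $d\in\{1,2\}$, then $F\ge-C\ell^d$.*

*Proof.* We use induction on $N$. Both statements are clear for $N=0$. They are also clear on any region $e(\xi)\le C\ell$, where $\delta=O(\ell)$ and $F=O(\ell^{\deg F})$.

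The directions with $e(v)=1$ form a compact set. It is therefore enough to find, for each such $v$, an $\varepsilon>0$ such that the estimates hold at the points of $D\times Z$ with

$$\|\xi/e(\xi)-v\|<\varepsilon,\qquad \ell<\varepsilon\,e(\xi).\tag{2.14}$$

If $c(v)>0$ and $\varepsilon$ is small, then $F\ge\kappa\|\xi\|^3\ge\kappa\delta^3$ at these points.

Let $c(v)=0$. Write $\xi=sv+A\zeta$ with $\zeta\in D'$, for one of the finitely many pairs $A,D'$ prepared as in Lemma 4. Under (2.14), $s/e(\xi)=1+O(\varepsilon)$ and $\sigma/e(\xi)=O(\varepsilon)$. So $s'=s-K\sigma\ge0$ when $\varepsilon$ is small. By (2.5) and (2.9),

$$\begin{aligned}F(\xi,z)-F^*(\zeta,z)&=a\,s'^2+(2K\sigma a+b)s'\\&\ge a\,s'^2-K\sqrt a\,s'\,\ell(\delta'+\ell)\\&\ge-\tfrac14K^2\ell^2(\delta'+\ell)^2.\end{aligned}\tag{2.15}$$

Lemma 5 and the induction hypothesis give $F^*\ge\kappa\delta'^3-C\ell^6$. By Young's inequality, $\ell^2\delta'^2$ is at most an arbitrarily small multiple of $\delta'^3$ plus a multiple of $\ell^6$. Hence $F\ge\frac12\kappa\delta'^3-C\ell^6$. Finally, $sv+A\mathcal N'\subset\mathcal N$ by Lemma 4(a), so $\delta(\xi)\le C\delta'$. This proves (2.13).

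If $d\le2$, then $c=0$ and $a$ is a nonnegative constant. If $a>0$, then $F\ge0$ under (2.14) for small $\varepsilon$. If $a=0$, the second line of (2.15) gives $F\ge F^*$, and $F^*\ge-C\ell^d$ by induction. ∎

We now return to (P).

**THEOREM 1** (Growth theorem). *Let (P) have degree $d\in\{1,2,3\}$, and suppose that $V(u)>-\infty$ for every $u\in\mathbb R^m$. Then there is a constant $C$ such that*

$$f(x)\ge-C\big(1+\|g(x)\|^{d!}\big)\qquad\text{for all }x\in S.\tag{2.16}$$

*Proof.* Split $Q$ according to the signs of the $g_i$. We may then assume that $Q$ is nonempty and that every $g_i\ge0$ on $Q$.

We use the decomposition of Meyer [19]. Write $Q=Q_0+\operatorname{cone}(\rho_1,\dots,\rho_J)$, where $Q_0$ is a polytope and the $\rho_j$ are integral if $k\ge1$. The set $S\cap(Q_0+\sum_j[0,1]\rho_j)$ is a finite union of polytopes $\Pi$. Taking integer parts of the coefficients shows that $S$ is the union of the sets $\Pi+\sum_j\mathbb Z_+\rho_j$.

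Fix one $\Pi$. Each $g_i$ has nonnegative slope along each $\rho_j$. Let $\xi$ list the coefficients of those $\rho_j$ along which $g$ is constant, and let $\eta$ list the others. Then $g$ depends only on $z=(\pi,\eta)$, and $\ell(z)\le C(1+\|g\|)$. The objective becomes a polynomial $F(\xi,z)$ of degree at most $d$ that is bounded below in $\xi$ for each $z$. Lemmas 3 and 6 give (2.16). ∎

Rationality cannot simply be omitted. For $S=\mathbb Z^2$, $g=x_1-\sqrt2\,x_2$, and $f=x_2$, each equation $g=u$ has at most one solution, yet $W(1)=-\infty$.

**THEOREM 2** (Strong duality theorem). *Let (P) have degree $d\in\{1,2,3\}$, let $V(u)>-\infty$ for every $u$, and let $\varphi=\varphi_p$ with $p\ge d!$. Then the boundedness condition holds, and $V_D=V_P$ if and only if (P) is stable. If $k=n$, then (P) is stable and (D) has an optimal solution.*

*Proof.* The boundedness condition follows from Theorem 1, and the equivalence from Lemma 1. If $k=n$, the values of $g$ on $S$ are rational with a common denominator. Then $W(t)=V_P$ for small $t>0$, and Lemma 1(b) applies. ∎

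In particular, $\varphi_6$ closes the gap of every admissible cubic program.

## 3. EXAMPLES OF PROGRAMS THAT REQUIRE FAST GROWTH

All the examples have a single constraint. They rest on the inequality

$$\varphi(u,y,r)\ge H(y,r)-V(u),\qquad u\in g(S),\tag{3.1}$$

which holds for every multiplier function.

**EXAMPLE 1.** Let $S=\{x\in\mathbb R^3:x_2\ge0\}$, $g(x)=x_3$, and

$$f(x)=3x_1^2+2x_2^3-6x_1x_2x_3.\tag{3.2}$$

The identity

$$f(x)+x_3^6=3(x_1-x_2x_3)^2+(x_2-x_3^2)^2(2x_2+x_3^2)\tag{3.3}$$

shows that $V(u)=-u^6$, attained at $(u^3,u^2,u)$. The program is admissible, with $V_P=0$. By (3.1), *every multiplier function with $V_D>-\infty$ satisfies $\varphi(u,y,r)\ge u^6-C$ for some $(y,r)$ and $C$.*

Thus $\varphi_p$ leaves an infinite gap for each $p<6$. The same conclusion holds if all three variables are integer. The exponent reflects the relation $\frac12+\frac13+\frac16=1$ among the weights of $x_1,x_2,x_3$ in (3.2).

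For $d=1,2$, the program with $S=\mathbb R_+$, $g=x$, and $f=-x^d$ plays the same role. So none of the exponents in Theorem 1 can be lowered.

**EXAMPLE 2.** Let $\nu=n-2\ge1$. Take real variables $u\in\mathbb R$ and $\rho,w_1,\dots,w_\nu\ge0$, put $w_0=1$ and $g=u$, and let

$$f=\rho-uw_\nu+\sum_{j=1}^{\nu}(w_j^2-\rho w_{j-1})^2.\tag{3.4}$$

Then $V_P=0$. Let $M=1+f+uw_\nu$, which is at least $1+\rho$. From $w_j^2\le Mw_{j-1}+M$ we get $w_j\le2M^{1-2^{-j}}$ by induction. Hence

$$f\ge M-1-2|u|M^{1-2^{-\nu}}.$$

The sets $\{f\le0,\ |u|\le t\}$ are therefore compact, and the program is admissible.

For $\tau>0$, take $\rho=\tau^{2^\nu}$, $w_j=\rho^{1-2^{-j}}$, and $u=2\tau$. This gives

$$V(2\tau)\le-\tau^{2^{n-2}}.\tag{3.5}$$

So *$\varphi_p$ leaves an infinite gap for this continuous quartic program whenever $p<2^{n-2}$.*

On the other hand, *$\varphi_{\exp}$ closes the gap of every admissible continuous program, of any degree.* Indeed, $W$ is then a finite semialgebraic function, so it has at most polynomial growth [3, Proposition 2.6.1]. Lemma 1(b) applies.

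For integer variables we use the Davis–Putnam–Robinson–Matiyasevich theorem [18]: every recursively enumerable subset of $\mathbb Z_+^\nu$ is a projection of the set of nonnegative integer zeros of a polynomial with integer coefficients. The usual sum of squares is not enough here, since a violated equation may cost only 1 while the objective gains an unbounded amount. The next lemma magnifies violations without exceeding degree 4.

**LEMMA 7.** *Let $\Omega\subset\mathbb Z_+^\nu$, $\nu\ge2$, be recursively enumerable. There are $n\ge\nu$ and a quartic polynomial $f_\Omega$ with integer coefficients such that, on $\mathbb Z^n_+$,*

(a) *$f_\Omega\ge-x_2$;*

(b) *$f_\Omega(x)<0$ implies $(x_1,\dots,x_\nu)\in\Omega$;*

(c) *every point of $\Omega$ extends to a point where $f_\Omega=-x_2$.*

*Proof.* Write a Diophantine equation for $\Omega$ with nonnegative coefficients on both sides, and introduce a variable for each product. Then $\Omega$ is the projection of the solution set, in nonnegative integers $x_1,\dots,x_\mu$, of finitely many equations $A_jB_j=C_j$. Here $A_j$ and $C_j$ are affine with nonnegative integer coefficients, and $B_j$ is a variable or 1. Put $\sigma=2+x_1+\dots+x_\mu$. With new variables $\Delta$ and $X_j$, define

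$$f_\Omega=-x_2+(\Delta-\sigma^2)^2+\sum_j\big[(X_j-\Delta A_j)^2+(X_jB_j-\Delta C_j)^2\big].\tag{3.6}$$

Part (a) is clear. For (c), extend the point to a solution and take $\Delta=\sigma^2$, $X_j=\Delta A_j$.

Suppose that $f_\Omega<0$. Then $x_2\ge1$, and each expression squared in (3.6) has absolute value less than $x_2\le\sigma-2$. In particular $\Delta>\sigma^2-\sigma$. Since $B_j\le\sigma-2$,

$$\Delta\,|A_jB_j-C_j|=|(X_jB_j-\Delta C_j)-B_j(X_j-\Delta A_j)|\le(\sigma-2)(\sigma-1)<\Delta.$$

The integers $A_jB_j-C_j$ therefore vanish, which proves (b). ∎

**EXAMPLE 3.** Let $\Omega$ consist of the pairs $(u,t)$, $u\ge1$, such that the $u$th Turing machine halts on empty input after exactly $t$ steps. Take $S=\mathbb Z^n_+$, $f=f_\Omega$, and $g=x_1$.

By Lemma 7, $V(u)=-t$ if $(u,t)\in\Omega$, and $V(u)\ge0$ for all other $u$. Since $g$ takes integer values, the program is admissible. If $H(y,r)>-\infty$, then (3.1) shows that $\varphi(u,y,r)-H(y,r)$ bounds the running time of the $u$th machine whenever it halts. A computable upper bound for $\varphi(\cdot,y,r)$ on the positive integers would then decide the halting problem.

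Hence *this one quartic program has $V_D=-\infty$ for every $\varphi$ such that each $\varphi(\cdot,y,r)$ has a computable upper bound on the positive integers.* This includes all the functions (1.3).

**EXAMPLE 4.** With one real parameter in the objective, the perturbation function can be prescribed. Let $a_1,a_2,\dots$ be any positive integers, and let $\alpha\in(0,1)$ be the irrational number with these partial quotients. The irrationals in $(0,1)$ whose first partial quotients are $c_1,\dots,c_u$ are the irrational points of an open interval $J(c_1,\dots,c_u)$, whose endpoints are rational and computable from the $c_i$.

Let $\Omega$ consist of the quadruples $(u,t,i,j)$ of positive integers such that

$$\Big[\frac{i-t}{j},\frac{i+t}{j}\Big]\subset J(c_1,\dots,c_{u-1},t)\quad\text{for some }c_1,\dots,c_{u-1}.\tag{3.7}$$

This set is recursively enumerable and does not depend on $\alpha$. Take $S=\mathbb Z_+^n$, $g=x_1$, and

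$$f=f_\Omega+(x_3-\alpha x_4)^2.\tag{3.8}$$

If $f(x)<0$, then $(x_1,\dots,x_4)\in\Omega$ and $|x_3-\alpha x_4|\le x_2$. By (3.7), $x_2=a_{x_1}$, and so $f(x)\ge-a_{x_1}$. Conversely, the convergents $i/j$ of $\alpha$ satisfy $i-\alpha j\to0$, and $(u,a_u,i,j)\in\Omega$ for large $j$. Therefore $V(0)\ge0$ and

$$V(u)=-a_u,\qquad u=1,2,\dots.\tag{3.9}$$

The program is admissible.

Now let $\varphi$ be any multiplier function that is upper semicontinuous in $(y,r)$ for each $u$. Choose

$$a_u\ge u+\max\{\varphi(u,y,r):(y,r)\in T,\ \|(y,r)\|\le u\}.$$

For fixed $(y,r)$, (3.1) gives $H(y,r)\le-u$ for all large $u$. Thus *every such multiplier function, computable or not, has $V_D=-\infty$ on some admissible quartic integer program (3.8).*

## REFERENCES

1. A. Bhardwaj, V. Narayanan, and A. Pathapati, Exact augmented Lagrangian duality for mixed integer convex optimization, *SIAM J. Optim.* **34** (2024).
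2. C. E. Blair and R. G. Jeroslow, The value function of a mixed integer program: I, *Discrete Math.* **19** (1977).
3. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
4. N. Bourbaki, "General Topology," Chap. VII, §1, Springer, Berlin, 1989.
5. Cubic integer programming: Unboundedness and the size of optimal solutions, preprint, arXiv:2612.15838, 2026.
6. A. Del Pia, Towards a geometric characterization of unbounded integer cubic optimization problems via thin rays, preprint, 2025.
7. A. Del Pia, S. S. Dey, and M. Molinaro, Mixed-integer quadratic programming is in NP, *Math. Programming* **162** (2017).
8. M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974, 2024.
9. M. J. Feizollahi, S. Ahmed, and A. Sun, Exact augmented Lagrangian duality for mixed integer linear programming, *Math. Programming* **161** (2017).
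10. M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* **3** (1956).
11. A. Gonen and M. Avriel, Duality in nonlinear programs using augmented Lagrangian functions, *J. Math. Anal. Appl.* **121** (1987).
12. X. Gu, S. Ahmed, and S. S. Dey, Exact augmented Lagrangian duality for mixed integer quadratic programming, *SIAM J. Optim.* **30** (2020).
13. X. X. Huang and X. Q. Yang, A unified augmented Lagrangian approach to duality and exact penalization, *Math. Oper. Res.* **28** (2003).
14. R. G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, *Oper. Res.* **21** (1973).
15. L. Jiao, T.-S. Pham, and N. V. Tuyen, Exact penalty functions in optimization with unbounded constraint sets, arXiv:2507.03424, 2025.
16. D. Klatte, On a Frank–Wolfe type theorem in cubic optimization, *Optimization* **68** (2019).
17. H. Lefebvre and M. Schmidt, Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization, preprint, 2024.
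18. Yu. V. Matiyasevich, "Hilbert's Tenth Problem," MIT Press, Cambridge, Mass., 1993.
19. R. R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Math. Programming* **7** (1974).
20. R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* **12** (1974).
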